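# JUMBO with One Gaussian Process: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The JUMBO algorithm of Hakhamaneshi et al. (2021) optimizes a black-box function with two Gaussian Processes (GPs), one on the inputs and one on pretrained features. Its main theorem bounds the cumulative regret by the information gains of the two cells of a partition of the domain. The known proof splices two families of confidence intervals, then compares each posterior with an auxiliary posterior that sees only one cell. We give a self-contained proof that needs neither construction. The assumptions force the two posteriors to be equal, one Gaussian tail bounds the regret of a round, and the AM–GM inequality splits one determinant across the partition. We recover the theorem with its exact constants and half its failure probability. The same proof covers all partitions simultaneously and every interpolation coefficient.

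## 1 Introduction

Expensive optimization problems often come with data from related tasks. Multi-task Bayesian optimization uses such data to reduce the number of evaluations of the target function. JUMBO (Hakhamaneshi et al. 2021) does so by learning a feature map offline and combining the upper confidence bounds of two models: a *cold-GP* on the inputs and a *warm-GP* on the features.

The main theorem about JUMBO resembles the regret bound for GP-UCB (Srinivas et al. 2010), but has one information gain for each model. Its proof rests on three lemmas. The first splices confidence intervals for the two GPs. The second, from Srinivas et al. (2010), converts these intervals into a bound on the regret of a round. The third, from Kandasamy et al. (2019), controls the posterior variances inside a cell by means of a further GP that ignores all queries outside it. We know of no other proof of the theorem.

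We propose a proof that uses a single posterior. A random function has only one covariance, so a target drawn from both priors forces the two kernels to agree. We then bound the gap between a competitor and the chosen query directly, without confidence intervals. The partition enters only at the end, through an inequality between determinants.

The proof cites no result from the bandit literature. It also covers the adaptive interpolation coefficient that JUMBO uses in practice, which the original theorem does not.

## 2 Background

Let $f:\chi\to\mathbb R$ be an unknown function on a finite set $\chi$. In round $t$, an algorithm selects $x_t$ as a function of the earlier observations and receives $y_t=f(x_t)+\epsilon_t$. The noise variables are i.i.d. $\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$, and are independent of $f$. We write $a=\sigma_n^{-2}$.

### 2.1 Gaussian Process (GP) Regression

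For a kernel $\kappa$, put

$$M_t=I+a\,[\kappa(x_i,x_j)]_{i,j\le t},\qquad k_t(x)=(\kappa(x_i,x))_{i<t}.$$

If $f\sim\mathcal{GP}(0,\kappa)$, then $f$ remains Gaussian given the first $t-1$ rounds. Its mean and variance are (Rasmussen and Williams 2006, Chapter 2)

$$\mu_t(x)=a\,k_t(x)^\top M_{t-1}^{-1}(y_i)_{i<t},\qquad \sigma_t^2(x)=\kappa(x,x)-a\,k_t(x)^\top M_{t-1}^{-1}k_t(x).\tag{1}$$

Adaptive queries do not affect this statement, because the likelihood is proportional to $\prod_{i<t}e^{-a(y_i-f(x_i))^2/2}$, just as for fixed queries. In the first round, $\mu_1=0$ and $\sigma_1^2(x)=\kappa(x,x)$. An empty matrix has determinant 1.

### 2.2 Bayesian Optimization via JUMBO

The regret of round $t$ is $r_t=\max_x f(x)-f(x_t)$, and the cumulative regret is $R_T=\sum_{t\le T}r_t$. An algorithm is *no-regret* if $R_T/T\to0$.

Pretraining gives JUMBO a feature map $h:\chi\to\mathcal Z$, a kernel $\kappa^c$ on $\chi$, and a kernel $\kappa^w$ on $\mathcal Z$. As in the original analysis, these are fixed during the run. The cold-GP applies Eq. 1 with $\kappa^c$ to the data $(x_i,y_i)$. The warm-GP applies it with $\kappa^w$ to the data $(h(x_i),y_i)$ and is evaluated at $h(x)$.

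Each model supplies a score $\mu_t+\sqrt{\beta_t}\,\sigma_t$, denoted $\alpha_t^{\rm cold}$ or $\alpha_t^{\rm warm}$. Given an interpolation coefficient $\lambda_t(x)\in[0,1]$, the query $x_t$ maximizes

$$\alpha_t(x)=\lambda_t(x)\,\alpha_t^{\rm cold}(x)+(1-\lambda_t(x))\,\alpha_t^{\rm warm}(x).\tag{2}$$

Ties are broken by a fixed rule.

## 3 Regret of JUMBO via a Single GP

### 3.1 Theoretical Analysis

We first recall the quantity that governs the bound.

**Definition 1** (Maximum Information Gain; Srinivas et al. 2010). For a set $A$ with kernel $\kappa$, let $\Psi_0(A)=0$ and

$$\Psi_m(A)=\max_{z_1,\dots,z_m\in A}\ \tfrac12\log\det\big(I+a\,[\kappa(z_i,z_j)]_{i,j\le m}\big).$$

We use $\kappa^c$ when $A\subseteq\chi$ and $\kappa^w$ when $A\subseteq\mathcal Z$.

The maximized expression is the entropy of the $m$ noisy observations minus the entropy of their noise. It is therefore the mutual information between the observations and the function values.

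The two assumptions are those of Hakhamaneshi et al. (2021).

**Assumption 1.** $f\sim\mathcal{GP}(0,\kappa^c)$.

**Assumption 2.** $f=g\circ h$ for some $g\sim\mathcal{GP}(0,\kappa^w)$.

We also make explicit two conventions on which the original statement depends. Points may repeat in Definition 1, and the prior is nonzero and normalized:

$$0<\max_x\kappa^c(x,x)\le1.$$

The normalization is inherited from Srinivas et al. (2010). Appendix B shows that the statement is undefined or false without these conventions, and gives the constant for unnormalized kernels.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and set*

$$\beta_t=2\log\frac{|\chi|\pi^2t^2}{3\delta},\qquad C=\frac{8}{\log(1+\sigma_n^{-2})}.$$

*For any choice of the coefficients $\lambda_t$, JUMBO is almost surely no-regret. Moreover, with probability at least $1-\delta/2$,*

$$R_T<\sqrt{CT\beta_T\,\{\Psi_{T-s}(\chi_g)+\Psi_s(\bar{\mathcal Z}_g)\}}\qquad\text{for all }T\ge1\text{ and all }\chi_g\subseteq\chi.\tag{3}$$

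*Here $\bar{\mathcal Z}_g=h(\chi\setminus\chi_g)$, and $s$ is the number of rounds $t\le T$ with $x_t\notin\chi_g$.*

Fixing one set $\chi_g$ and taking $\lambda_t(x)=\mathbb 1(x\in\chi_g)$ gives Theorem 1 of Hakhamaneshi et al. (2021), which asserts probability $1-\delta$. We do not treat the separate result for continuous domains in their appendix.

The complete proof is in Appendix A.1. The table compares it with the known proof, including the work inside the lemmas that proof cites.

| Task | Known proof | This proof |
|---|---|---|
| Combine the models | Build two-sided intervals for each GP and splice them | Equate two formulas for the covariance of $f$ |
| Bound one round | Apply the intervals at the optimum and at the query | Bound one tail of $f(x)-f(x_t)$ |
| Handle the partition | For each cell, build an auxiliary GP, compare posterior variances, and apply the chain rule for information | Expand one determinant and split it by AM–GM |

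### 3.2 Role of the interpolation coefficient $\lambda_t(x)$

The original theorem requires $\lambda_t$ to be the indicator of a fixed set. The algorithm itself uses a set that changes with the data, namely the near-maximizers of $\alpha_t^{\rm warm}$. Theorem 1 covers this choice, and allows $\chi_g$ in Eq. 3 to be chosen after the run.

The reason is that, under both assumptions, $\lambda_t$ has no effect. JUMBO makes the same queries as GP-UCB run with the same $\beta_t$ and tie-breaking rule. Eq. 3 thus holds for both algorithms and cannot establish an advantage of one over the other. This does not conflict with the reported experiments, in which the two kernels are fitted separately and need not agree.

The part of the argument that concerns information gain also has a short form for unequal kernels. We record it in Appendix A.2.

## 4 Related Work

**Regret of GP-UCB:** The overall plan of our proof is due to Srinivas et al. (2010), who build on Dani, Hayes, and Kakade (2008). From them we keep the union bound, the Cauchy–Schwarz step, the convexity bound on each variance, and the product formula for the determinant, which is their chain rule in matrix form. Iwazaki (2025) and Zheng (2026) obtain sharper rates for smooth kernels by longer localization arguments.

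**Information gain on subsets:** The closest earlier tool is Lemma 8 of Kandasamy et al. (2019), proved by discarding the queries outside a subset. The same method appears in Cai, Gomes, and Scarlett (2021, Lemma 2) and Lu et al. (2026, Lemma C.2). Janz, Burt, and González (2020) sum information gains over a cover of the domain, with a separate GP on each piece. Our splitting step is the classical inequality of Fischer (see Horn and Johnson 2013, Section 7.8), for which we include a standard AM–GM proof.

**Posterior gaps:** Contal, Perchet, and Vayatis (2014) use the conditional Gaussian law of a difference of function values inside a martingale argument, which their erratum withdraws. We use that law only for a fixed competitor in a single round, so no martingale is needed. Wang, Wang, and Wei (2026) tighten the regret bound for one round by using one-sided intervals.

**Deep kernels:** It is well known that a GP composed with a fixed feature map is a GP with the composed kernel (Calandra et al. 2016). To our knowledge, the consequence for JUMBO has not been noted before.

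## 5 Conclusion

We proved the regret bound for JUMBO from one posterior, one Gaussian tail bound, and one determinant. The proof keeps the original constants and applies to all partitions and interpolation coefficients. It also shows that explaining the benefit of the warm-GP will require assumptions under which the two models can disagree.

## A Proofs of Theoretical Results

### A.1 Theorem 1

**Step 1: one posterior.** By Assumptions 1 and 2,

$$\kappa^c(x,x')=\mathbb E[f(x)f(x')]=\kappa^w(h(x),h(x')).\tag{4}$$

Hence Eq. 1 gives the same $\mu_t$ and $\sigma_t$ for both models. Whatever $\lambda_t$ is, $x_t$ maximizes $\mu_t+\sqrt{\beta_t}\,\sigma_t$. Write $v_t=\sigma_t(x_t)\in[0,1]$ and $V_T=\sum_{t\le T}v_t^2$.

**Step 2: one tail.** Fix $x\in\chi$ and condition on the first $t-1$ rounds, which determine $x_t$. The gap $f(x)-f(x_t)$ is then Gaussian. Its mean $m$ and standard deviation $d$ satisfy

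$$m\le\sqrt{\beta_t}\,\big(v_t-\sigma_t(x)\big),\qquad d\le v_t+\sigma_t(x),$$

by the choice of $x_t$ and the triangle inequality in $L^2$, respectively. Thus $m+\sqrt{\beta_t}\,d\le2\sqrt{\beta_t}\,v_t$. The gap exceeds $m+\sqrt{\beta_t}\,d$ with probability at most $e^{-\beta_t/2}$, also when $d=0$. Since $r_t$ is the largest of the $|\chi|$ gaps,

$$\sum_{t\ge1}P\{r_t>2\sqrt{\beta_t}\,v_t\}\le\sum_{t\ge1}|\chi|e^{-\beta_t/2}=\sum_{t\ge1}\frac{3\delta}{\pi^2t^2}=\frac\delta2.\tag{5}$$

In round 1 the gaps are centered Gaussians and $v_1^2=\max_x\kappa^c(x,x)>0$, so $r_1\ne2\sqrt{\beta_1}\,v_1$ almost surely. As $\beta_t$ increases, Eq. 5 and Cauchy–Schwarz give, with probability at least $1-\delta/2$,

$$R_T<2\sqrt{\beta_T}\sum_{t\le T}v_t\le\sqrt{4T\beta_TV_T}\qquad\text{for all }T\ge1.\tag{6}$$

**Step 3: one determinant.** This step holds for every query sequence, every $T$, and every $\chi_g$. By Eq. 1, the Schur complement of $M_{t-1}$ in $M_t$ is $1+av_t^2$. Hence $\det M_T=\prod_{t\le T}(1+av_t^2)$.

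Group the rounds according to whether $x_t\in\chi_g$, and let $N$ be the corresponding block-diagonal part of $M_T$. Both matrices are positive definite, so $N^{-1}M_T$ has positive eigenvalues. Its diagonal blocks are identity matrices, so these eigenvalues have mean 1. By AM–GM their product is at most 1, that is, $\det M_T\le\det N$. Therefore

$$(1+a)^{V_T}\le\prod_{t\le T}(1+av_t^2)=\det M_T\le\det N\le e^{2\Psi_{T-s}(\chi_g)}\,e^{2\Psi_s(\bar{\mathcal Z}_g)}.\tag{7}$$

The first inequality is the convexity bound $(1+a)^u\le1+au$ for $u\in[0,1]$. The last applies Definition 1 to the two blocks of $N$, with Eq. 4 expressing the second block through $\kappa^w$.

Taking logarithms gives $4V_T\le C\{\Psi_{T-s}(\chi_g)+\Psi_s(\bar{\mathcal Z}_g)\}$. Substituting into Eq. 6 proves Eq. 3.

**No regret.** The Gram matrix of the first $T$ queries has rank at most $|\chi|$ and trace at most $T$. So $\det M_T\le(1+aT)^{|\chi|}$, and Eq. 7 gives $V_T=O(\log T)$. By Eq. 5 and the Borel–Cantelli lemma, almost surely $r_t\le2\sqrt{\beta_t}\,v_t$ in all but finitely many rounds. Hence, almost surely,

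$$R_T\le O(1)+\sqrt{4T\beta_TV_T}=O(\sqrt T\log T).\qquad\blacksquare$$

### A.2 Extension to Unequal Kernels

This subsection is not needed for Theorem 1. It shows that the bound on $V_T$ holds without Eq. 4. The statement also follows from Lemma 8 of Kandasamy et al. (2019). We give a direct matrix proof.

**Proposition 2.** *Let $\kappa^c$ and $\kappa^w$ be any kernels with diagonal values at most 1, and let $x_1,\dots,x_T$ be any queries. Let $v_t$ be the standard deviation at $x_t$ given by Eq. 1, for the cold-GP if $x_t\in\chi_g$ and for the warm-GP otherwise. Then*

$$4\sum_{t\le T}v_t^2\le C\{\Psi_{T-s}(\chi_g)+\Psi_s(\bar{\mathcal Z}_g)\}.$$

*Proof.* For either model, write $M_T=LL^\top$ with $L$ lower triangular. Then $L_{tt}^2=\det M_t/\det M_{t-1}=1+a\sigma_t^2(x_t)$. For any set $S$ of rounds,

$$(M_T)_{SS}=L_{SS}L_{SS}^\top+L_{SS^c}L_{SS^c}^\top\succeq L_{SS}L_{SS}^\top.$$

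The determinant is monotone on positive definite matrices, and $L_{SS}$ is triangular. Hence

$$\det(M_T)_{SS}\ge\prod_{t\in S}L_{tt}^2\ge(1+a)^{\sum_{t\in S}\sigma_t^2(x_t)}.$$

Apply this to the cold-GP with $S=\{t:x_t\in\chi_g\}$ and to the warm-GP with the complementary set. Bounding both determinants by Definition 1 and adding logarithms proves the claim. $\blacksquare$

## B Necessity of the Conventions

**Repeated points.** Once $T>|\chi|$, some cell receives more queries than it has points. A maximum over distinct points would then leave Eq. 3 undefined.

**Nonzero prior.** If the kernel vanishes on $\chi$, both sides of Eq. 3 are zero. The algorithm is trivially no-regret, but the strict inequality fails.

**Normalization.** Take $|\chi|=2$, $\sigma_n=1$, and $h$ the identity. Let both kernels have Gram matrix $\rho I$ on $\chi$. Then $R_1$ has the law of $\sqrt{2\rho}\,\max(Z,0)$ with $Z$ standard normal, while the right side of Eq. 3 at $T=1$ is $O(\sqrt{\log\rho})$. The probability of failure in this round tends to $1/2$ as $\rho\to\infty$. Without normalization, the original statement is therefore false for every $\delta<1/2$.

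For a kernel with $\kappa^c(x,x)\le\rho$, use $(1+\rho a)^{u/\rho}\le1+au$ for $u\in[0,\rho]$ in Eq. 7, and bound the trace by $\rho T$. The same proof then gives all of Theorem 1 with $C=8\rho/\log(1+\rho\sigma_n^{-2})$.

**Meaning of the assumptions.** Assumptions 1 and 2 specify the law of $f$, which is how the original proof uses them. It would not suffice for $f$ merely to lie in the support of both priors. In the example above with $\rho=1$, every function lies in both supports. Neither $x_1$ nor the bound at $T=1$ depends on $f$, while $r_1$ can be arbitrarily large.
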